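\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Dense singularities and generic regularity]{Dense singularities and generic regularity\\ of the distance function\\ around a smooth obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the distance from a point of $\R^n$, measured along curves that avoid a compact obstacle with $C^\infty$ boundary and connected complement. First, for the Euclidean metric and every $n\ge3$, we construct such an obstacle, diffeomorphic to a ball, for which the singularities of the distance are dense in an open set. Thus the classical bounds on the size of the cut locus fail under a smooth state constraint. Then, for any fixed point and any smooth, uniformly positive Riemannian metric, we prove that for a Baire generic obstacle the distance is smooth outside a closed, countably $(n-1)$-rectifiable set, and that minimizers correspond bijectively to reachable gradients. Finally, we deduce that, for a generic obstacle, the nonsingular points form a contractible set and every component of the obstacle has a singular point on its boundary.
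\end{abstract}

\subjclass[2020]{49L25, 53C22, 35F21, 49J52}
\keywords{distance function, state constraints, singularities, cut locus, generic regularity}

\maketitle

\section{Introduction and statement of the results}

This paper concerns the distance $d$ from a point $k_0\in\R^n$, $n\ge2$, when curves are not allowed to enter an obstacle $\Ob$. We address two questions:
\begin{itemize}
\item whether smoothness of the data forces $d$ to be smooth outside a small closed set, as it does when there is no obstacle;
\item what the structure of the singular set is for a typical obstacle.
\end{itemize}
Our standing assumptions on the obstacle and on the metric are the following.

\medskip
\noindent
(O) $\Ob$ is the closure of a nonempty bounded open set with $C^\infty$ boundary, and $\R^n\setminus\Ob$ is connected and contains $k_0$.

\smallskip
\noindent
(A) $x\mapsto A(x)$ is a $C^\infty$ map from $\R^n$ to the symmetric matrices, and $A(x)\ge c_0I$ for some $c_0>0$.

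\medskip
Set $X=\overline{\R^n\setminus\Ob}$ and, for $x\in X$,
$$
d(x)=\inf\int_0^1\langle A(\gamma)\dot\gamma,\dot\gamma\rangle^{1/2}\,dt,
$$
where $\gamma$ ranges over the Lipschitz curves in $X$ from $k_0$ to $x$. Let $\Gamma^*[x]$ be the set of minimizers, parametrized by arc length on $[0,d(x)]$ and \emph{oriented from $k_0$ to $x$}. Let $D^*d(x)$ be the set of reachable gradients, that is, of limits of $Dd(x_j)$ along interior differentiability points $x_j\to x$. The singular set is
$$
\Sigma(d)=\{x\in X\setminus\{k_0\}\ |\ D^*d(x)\text{ is not a singleton}\}.
$$

When $\Ob=\emptyset$, the picture is classical. The function $d$ is smooth away from $k_0$ and from the cut locus $\overline{\Sigma(d)}$. This closed set is rectifiable \cite{MM} and has locally finite $\mathcal H^{n-1}$ measure \cite{IT}; see \cite{CMS,LN} for Hamilton--Jacobi equations and \cite{CCF} for the topology of $\Sigma(d)$. The distance from a hypersurface that is only $C^{1,1}$ can have a much larger singular set \cite{MM,Sa}, but smoothness of the data excludes this.

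The constrained problem was studied by Albano, Basco and Cannarsa \cite{ABC}. While $d$ is locally semiconcave with linear modulus in $\R^n\setminus(\Ob\cup\{k_0\})$, they showed that it is semiconcave up to $\partial\Ob$ with the optimal exponent $1/2$. For $A\equiv I$ they proved that singularities propagate, and that a convex obstacle has a singular point on its boundary. They left the latter question open for general obstacles. Albano, Cannarsa and Sinestrari \cite{ACS} recently answered it in the negative with a planar example. They also proved, for Riemannian metrics, that all high level sets of $d$ contain singular points and that interior singularities propagate along Lipschitz arcs.

These results bound the singular set from below. From above, semiconcavity shows that $\Sigma(d)$ is countably $(n-1)$-rectifiable \cite[Section 4.1]{CS}, meaning that it is covered by countably many Lipschitz images of subsets of $\R^{n-1}$. This says nothing about its closure. Our first result is that the closure can have interior points.

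\begin{theorem}[Dense singularities]\label{t:dense}
Let $n\ge3$ and $A\equiv I$. There exist $\Ob$ and $k_0$ satisfying {\rm(O)}, with $\Ob$ diffeomorphic to a closed ball, and an open ball $U$ centered on $\partial\Ob$, such that
\begin{itemize}
\item[$(i)$] $\Sigma(d)$ is dense in $U\cap X$, and $\Sigma(d)\cap\partial\Ob$ is dense in $U\cap\partial\Ob$;
\item[$(ii)$] $\mathcal H^{n-1}(\Sigma(d)\cap V)=+\infty$ for every nonempty open set $V\subset U\setminus\Ob$.
\end{itemize}
\end{theorem}

In particular, $d$ is not of class $C^1$ on any open subset of $U\setminus\Ob$. The restriction on the dimension is necessary, as we check in the appendix.

\begin{proposition}\label{p:plane}
Assume {\rm(O)}, $n=2$ and $A\equiv I$. Then $\Sigma(d)$ is nowhere dense.
\end{proposition}

\begin{remark}
The example exploits the fact that distinct minimizers can \emph{merge} on the obstacle and then continue together; see \cite{ABB1,ABC,ACS}. We use one part of $\partial\Ob$ as a lens that focuses the minimizers tangentially onto a second part. Beyond it, $d$ is governed by the minimum of a smooth family of functions which need not satisfy any nondegeneracy condition. Such minima are studied in \cite{Y}. The lens comes from the classical fact that the normals to a wave front are tangent to a family of geodesics on its focal surface (see, e.g., \cite{Ar}).
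\end{remark}

Our second goal is to show that this behavior is exceptional. Fix any $\Ob_0$ satisfying (O). Let $b$ be the Euclidean signed distance from $\partial\Ob_0$, positive outside $\Ob_0$, and let $\pi$ be the projection onto $\partial\Ob_0$. Choose $r_0>0$ so that $b$ and $\pi$ are smooth on $\mathcal N=\{|b|<r_0\}$ and $k_0\notin\mathcal N$. The set
$$
\U=\{h\in C^\infty(\partial\Ob_0)\ |\ \max|h|<r_0\},
$$
with the $C^\infty$ topology, is a Baire space. For $h\in\U$, let $\Ob_h$ be the obstacle bounded by the normal graph $\{x\in\mathcal N\ |\ b(x)=h(\pi(x))\}$. It satisfies (O), and all smooth obstacles close to $\Ob_0$ have this form.

\begin{theorem}[Generic regularity]\label{t:gen}
Let $n\ge2$, and fix $A$, $k_0$ and $\Ob_0$ satisfying {\rm(A)} and {\rm(O)}. There is a dense $G_\delta$ set $\mathcal R\subset\U$ such that the following holds for $\Ob=\Ob_h$, $h\in\mathcal R$.
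\begin{itemize}
\item[$(i)$] Minimizers issuing from $k_0$ do not merge: for every $x\in X\setminus\{k_0\}$, the map $\gamma\mapsto A(x)\dot\gamma(d(x))$ is a bijection from $\Gamma^*[x]$ onto $D^*d(x)$.
\item[$(ii)$] There is a closed, countably $(n-1)$-rectifiable set $Z\subset X$, containing $\partial\Ob$, such that $d\in C^\infty(X\setminus Z)$. In particular, $\overline{\Sigma(d)}$ has Hausdorff dimension at most $n-1$.
\end{itemize}
\end{theorem}

Part $(i)$ has global consequences.

\begin{theorem}[Topology of the singular set]\label{t:top}
Assume {\rm(O)}, {\rm(A)}, and property $(i)$ of Theorem \ref{t:gen}. Then
\begin{itemize}
\item[$(i)$] $X\setminus\Sigma(d)$ is contractible;
\item[$(ii)$] the boundary of every connected component of $\Ob$ meets $\Sigma(d)$;
\item[$(iii)$] $\inter\Ob\cup\Sigma(d)\cup\{\infty\}$ is connected in the sphere $\R^n\cup\{\infty\}$.
\end{itemize}
\end{theorem}

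So the question raised in \cite{ABC}, whose answer is negative in general by \cite{ACS}, has a positive answer for generic smooth obstacles, in every dimension and for every metric satisfying (A).

\begin{remark}
Generic cut loci without obstacles were studied in \cite{Bu}. For generic obstacles in low dimensions, the local singularities of the families of rays and of their fronts were classified by Arnold and his school \cite{Ar,Sh}. Theorem \ref{t:gen} is of a different kind: it concerns the global minimum over curves with any number of contacts, and it uses no classification. Its part $(i)$ rests on the fact that the derivative of the length with respect to the obstacle records the force that the obstacle exerts on the curve. This force, together with the final position and velocity, determines the curve.
\end{remark}

\begin{remark}
We do not prove that $\mathcal H^{n-1}$ is locally finite on $Z$, and we do not know whether this holds generically. The obstacle in Theorem \ref{t:dense} is neither convex nor analytic.
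\end{remark}

\section{Proofs}

\subsection{Preliminaries on length minimizers}

We write $\langle\cdot,\cdot\rangle_A$, $|\cdot|_A$, $\nabla$ and $D_t$ for the scalar product, norm, gradient and covariant derivative of the metric. The next lemma is \cite[Theorem 3.1 and Proposition 3.2]{ACS}; for $A\equiv I$ see \cite{ABC}.

\begin{lemma}\label{l:known}
Assume {\rm(O)} and {\rm(A)}, and let $x\in X\setminus\{k_0\}$. Then $\Gamma^*[x]\neq\emptyset$, and its elements are $C^{1,1}$, uniformly for $x$ in bounded sets. Each $\gamma\in\Gamma^*[x]$ is a geodesic off $\partial\Ob$, is tangent to $\partial\Ob$ at every contact time $t<d(x)$, and satisfies $\gamma(t)\notin\Sigma(d)$ for $t<d(x)$. Moreover,
\begin{equation}\label{e:reach}
D^*d(x)=\{A(x)\dot\gamma(d(x))\ |\ \gamma\in\Gamma^*[x]\}.
\end{equation}
\end{lemma}

By Ascoli's theorem, if $\Gamma^*[x]=\{\gamma\}$ and $x_j\to x$, then any $\gamma_j\in\Gamma^*[x_j]$ converge to $\gamma$ together with their velocities.

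Now let $\Ob=\Ob_h$ and $\phi=b-h\circ\pi$. Then $\partial\Ob=\{\phi=0\}$ and $\nabla\phi\ne0$ on $\mathcal N$. Let $\G$ be the geodesic vector field on the space $T\R^n$ of states $z=(x,v)$. For $x\in\mathcal N$ define
$$
f_j=\G^j\phi\quad(j\ge0),\qquad \Y=\big(0,\nabla\phi/|\nabla\phi|_A^2\big),\qquad \B=\G-f_2\Y .
$$
Thus $f_j(z)$ is the $j$-th derivative of $\phi$ along the geodesic with initial state $z$. We have
\begin{equation}\label{e:B}
\B f_0=f_1,\qquad \B f_1=0,\qquad \B|v|_A^2=-2f_1f_2/|\nabla\phi|_A^2,
\end{equation}
and on $T\partial\Ob=\{f_0=f_1=0\}$ the field $\B$ is the geodesic field of $\partial\Ob$.

Let $\gamma$ be a minimizer, $z=(\gamma,\dot\gamma)$, and let $\chi$ be the indicator function of the \emph{contact set} $\gamma^{-1}(\partial\Ob)$. Varying $\gamma$ along vector fields that do not point into $\Ob$ gives $D_t\dot\gamma=-\lambda\nabla\phi$ a.e., where $\lambda\ge0$ vanishes off the contact set (see also \cite{ABB1}). Since $(\phi\circ\gamma)''=0$ a.e.\ on that set, we obtain
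\begin{equation}\label{e:ode}
\lambda=\chi f_2(z)/|\nabla\phi|_A^2\ge0,\qquad \dot z=\G(z)-\chi f_2(z)\Y(z)\qquad\text{a.e.}
\end{equation}

For analytic obstacles and $A\equiv I$, finiteness of the number of switches between the boundary and the interior is due to Albrecht and Berg \cite{AB}. We only need the following elementary case.

\begin{lemma}\label{l:finite}
Suppose that the $f_j$, $j\ge0$, have no common zero with $|v|_A=1$. Then the contact set of each minimizer has finitely many components.
\end{lemma}

\begin{proof}
Set $y_j(t)=f_j(z(t))$. If the conclusion fails, infinitely many complementary intervals of the contact set accumulate at a contact time $t_0$. Discarding finitely many, we have $y_0=y_1=0$ at both ends of each. Hence $y_0(t_0)=y_1(t_0)=0$ and, by Rolle's theorem, $y_2$ has zeros different from $t_0$ and arbitrarily close to it.

Let $m\ge2$ be the first index with $y_m(t_0)\ne0$. By \eqref{e:ode}, $\dot y_j=y_{j+1}+O(|y_2|)$. Let $\mu(t)$ be the maximum of $|y_2|$ between $t_0$ and $t$. Repeated integration gives
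$$
y_2(t)=\frac{y_m(t_0)}{(m-2)!}(t-t_0)^{m-2}+O(|t-t_0|^{m-1})+O\big(|t-t_0|\,\mu(t)\big).
$$
It follows that $\mu(t)=O(|t-t_0|^{m-2})$, and then that $y_2(t)\neq0$ for $t\ne t_0$ close to $t_0$. This is a contradiction.
\end{proof}

Such minimizers are described by finitely many parameters. For $N\ge0$, let
$$
w=(v,\ell_0,s_1,\ell_1,\dots,s_N,\ell_N),
$$
where $v$ is a unit vector at $k_0$ and the other entries are real numbers of any sign. So $w$ ranges over a manifold of dimension $n+2N$. Denoting flows by exponentials, set
$$
z_0^+=(k_0,v),\qquad z_{i+1}^-=e^{\ell_i\G}z_i^+,\qquad z_i^+=e^{s_i\B}z_i^- .
$$
On the open set of pairs $(h,w)$ where these states are defined, let $E_N(h,w)$ be the base point of $z_{N+1}^-$, and let
$$
C_N(h,w)=\big(f_0(z_i^-),f_1(z_i^-)\big)_{1\le i\le N}\in\R^{2N},\qquad L(w)=\sum\ell_i+\sum s_i .
$$
Suppose that the contact set of $\gamma\in\Gamma^*[x]$ has components $[t_i^-,t_i^+]$, $1\le i\le N$, where we ignore $\{d(x)\}$ if it is a component. The \emph{parameter of $\gamma$} is the $w$ for which $v=\dot\gamma(0)$, $s_i=t_i^+-t_i^-$, and the $\ell_i$ are the lengths of the remaining intervals. It satisfies $C_N=0$, $E_N=x$ and $L=d(x)$.

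\begin{lemma}\label{l:var}
Let $w$ be the parameter of $\gamma\in\Gamma^*[x]$ and let $\psi\in C^\infty(\partial\Ob_0)$. Denote by $\delta$ the derivative at $a=0$ along a smooth path $(h+a\psi,w(a))$ with $w(0)=w$. If $\delta C_N=0$, then
$$
\delta L=\langle\dot\gamma(d(x)),\delta E_N\rangle_A+\int_0^{d(x)}\lambda(t)\,\psi(\pi(\gamma(t)))\,dt .
$$
\end{lemma}

\begin{proof}
By \eqref{e:B} and $\delta C_N=0$, the variations of $f_0$ and $f_1$ vanish along every $\B$-arc, and the variation of $|v|_A^2$ vanishes along every arc. Consider one arc, with time measured from its starting point, and let $J$ be the variation of the position. Then $\langle D_tJ,\dot\gamma\rangle_A=0$, and $\langle\nabla\phi,J\rangle_A=\psi\circ\pi$ on a $\B$-arc. Hence
$$
\frac d{dt}\langle J,\dot\gamma\rangle_A=-\lambda\,\psi\circ\pi .
$$
If the arc has duration $\ell\ge0$, its endpoints have variations $J(0)$ and $J(\ell)+\dot\gamma\,\delta\ell$. We integrate and add over the arcs. The terms at the junctions cancel because $\dot\gamma$ is continuous.
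\end{proof}

\subsection{Preliminaries on generic properties}

We use a variant of the parametric transversality theorem which has no surjectivity assumption. Let $W$ be a finite dimensional manifold and let $H$ map an open subset of $\U\times W$ into $\R^p$. We call $H$ \emph{regular} if the following conditions hold. For each $\psi\in C^\infty(\partial\Ob_0)$, the map $(a,w)\mapsto H(h+a\psi,w)$ is $C^\infty$. Its $a$-derivative at $0$, denoted by $\partial_hH[\psi]$, is linear and continuous in $\psi$. Finally, $H$, $\partial_wH$ and $\partial_hH[\psi]$ are continuous in $(h,w)$.

\begin{lemma}\label{l:sard}
Let $H$ be regular. For all $h$ in a dense $G_\delta$ subset of $\U$,
\begin{equation}\label{e:range}
H(h,w)=0\quad\Longrightarrow\quad\operatorname{range}\partial_hH(h,w)\subset\operatorname{range}\partial_wH(h,w).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\psi$ in a countable dense set and an integer $k\ge0$. Consider the set of pairs $(h,w)$ at which
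\begin{equation}\label{e:bad}
H=0,\qquad\rank\partial_wH\le k,\qquad\rank(\partial_wH,\partial_hH[\psi])\ge k+1 .
\end{equation}
It is locally closed in the metrizable space $\U\times W$. Since $W$ is $\sigma$-compact, its projection to $\U$ is an $F_\sigma$ set. By Baire's theorem, it suffices to show that this projection has empty interior.

Fix $h$, and suppose that \eqref{e:bad} holds at $(h+a\psi,w)$. Choose $k+1$ components of $H$ whose differentials in $(a,w)$ are independent there. The points where these components vanish and have independent differentials form a submanifold of $\R\times W$. At our point their differentials in $w$ alone are dependent, so $da$ is a combination of their full differentials. Thus the point is critical for the function $a$ on the submanifold. There are finitely many choices of components, so by Sard's theorem these values of $a$ form a null set.
\end{proof}

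By the smooth dependence of flows on parameters, the following countably many maps are regular:
\begin{itemize}
\item[(H1)] $(f_0,\dots,f_{2n-1})$, defined on the unit tangent bundle of $\mathcal N$;
\item[(H2)] $(C_N,\,C_{N'},\,E_N-E_{N'},\,L(w)-L(w'))$, a function of $h$ and of two parameters $w,w'$;
\item[(H3)] $C_N$;
\item[(H4)] for $1\le i\le N$, the maps $(C_N,s_i)$, $(C_N,f_2(z_i^-))$, $(C_N,f_2(z_i^+))$ and $(C_N,f_2(z_i^\sigma),f_3(z_i^\sigma))$, where $z_i^\sigma=e^{\sigma\B}z_i^-$ and $\sigma$ is an additional variable.
\end{itemize}
We let $\mathcal R$ be a dense $G_\delta$ subset of $\U$ on which \eqref{e:range} holds for all of them.

Let $c$ be the geodesic with initial state $z$. With $z$ held fixed,
\begin{equation}\label{e:jet}
\partial_hf_j(z)[\psi]=-(\psi\circ\pi\circ c)^{(j)}(0).
\end{equation}
If $z$ is a unit vector tangent to $\partial\Ob_h$, then $\pi\circ c$ is an immersion at $0$, so finitely many of the numbers \eqref{e:jet} can be prescribed at will. Hence $\partial_hH$ is onto at every zero of the map (H1). As the unit tangent bundle has dimension $2n-1<2n$, this map has no zeros when $h\in\mathcal R$. By Lemma \ref{l:finite}, \emph{for $h\in\mathcal R$ every minimizer has a parameter}.

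\begin{lemma}\label{l:onto}
At the parameter of a minimizer, $\partial_hC_N$ is onto. This remains true if we adjoin to $C_N$ either $f_2(z_i^-)$, or the pair $f_2(z_i^\sigma),f_3(z_i^\sigma)$ with $0<\sigma\le s_i$.
\end{lemma}

\begin{proof}
Group the components according to the time, $t_j^-$ or $t_i^-+\sigma$, at which they are evaluated. The map $\pi\circ\gamma$ is injective on the contact set. So a function $\psi$ supported near $\pi(\gamma(t))$, where $t$ is one of these times, does not affect the earlier groups. By this triangular structure, it is enough to show that such functions produce arbitrary variations of the group at time $t$.

If $t=t_j^-$, the state $z_j^-$ is not affected, and \eqref{e:jet} applies. If $t=t_i^-+\sigma$, take $\psi$ vanishing with its gradient at $\pi(\gamma(t))$. The numbers \eqref{e:jet} for $j=2,3$ are still arbitrary. Multiply $\psi$ by a cutoff function at scale $\varepsilon$, equal to $1$ near this point. The product is bounded in $C^2$ uniformly in $\varepsilon$, and $\B$ involves only two derivatives of $h$. The variation of $\B$ along the curve is therefore bounded and supported in a time interval of length $O(\varepsilon)$. So the variation of $z_i^\sigma$ is $O(\varepsilon)$, and the variations of $f_2(z_i^\sigma)$ and $f_3(z_i^\sigma)$ tend to the prescribed numbers as $\varepsilon\to0$. A dense linear subspace of $\R^2$ is $\R^2$, which concludes the proof.
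\end{proof}

\subsection{Proof of Theorem \ref{t:dense}}

Steps 1--4 take place in $\R^3$, with canonical basis $\e_1,\e_2,\e_3$. We call a function \emph{short} if its increment along any Lipschitz curve in its domain is at most the length of the curve.

\smallskip
\noindent\emph{Step 1: a smooth family whose minimum has dense corners.}
Let $K\subset[-1,1]$ be the union of the ternary Cantor set and its reflection, and let $c$ be the odd extension of the Cantor function. Note that $|c(\theta)|\ge|\theta|/2$. Let $\beta\ge0$ be a $C^\infty$ function with zero set $K$. Since $K$ is perfect, all derivatives of $\beta$ vanish on $K$. Since $c$ is bounded and locally constant off $K$, we have $(c\beta^{(j)})'=c\beta^{(j+1)}$ for all $j$. Therefore
$$
G(y,\theta)=\int_0^\theta(c(\sigma)-y)\,\beta(\sigma)\,d\sigma
$$
is $C^\infty$ and vanishes to infinite order on $\{\theta=0\}$. For $|y|<1$ set
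$$
m(y)=\min_{|\theta|\le1}G(y,\theta).
$$
The function $m$ is concave, and the minimum is attained exactly on $c^{-1}(y)$. If $y\ne0$ is a dyadic rational, this set is a nondegenerate interval on which $G_y(y,\cdot)$ is not constant. Hence
\begin{equation}\label{e:corners}
m\text{ is not differentiable at any dyadic rational }y\ne0 .
\end{equation}
Minimum points satisfy $|\theta|\le2|y|$, so $m(y)=O(|y|^3)$.

\smallskip
\noindent\emph{Step 2: a cylinder.}
In the plane $\{x_2=0\}$ consider the unit circle $q$ and its tangent lines:
\begin{gather*}
q(\theta)=(1+\sin\theta,\,0,\,\cos\theta-1),\qquad \tau(\theta)=q'(\theta),\\
T(\theta,s)=q(\theta)+(s-1-\theta)\tau(\theta).
\end{gather*}
Then $T_s=\tau$ and $T_\theta=(1+\theta-s)\nu$, where $\nu=(\sin\theta,0,\cos\theta)$ is orthogonal to $\tau$. Define $S(T(\theta,s))=s$ on the two families of tangent half-lines
$$
\big\{\tfrac14-\tfrac\pi2<\theta\le\tfrac14,\ s\le1+\theta\big\}\quad\text{and}\quad\big\{\tfrac14\le\theta<\tfrac14+\tfrac\pi2,\ s\ge1+\theta\big\}.
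$$
They sweep out two regions which meet only at $q(1/4)$ and lie on the same side of the line $T(1/4,\R)$ as the circle. On the other side of this line set $S(x)=5/4+\langle x-q(1/4),\tau(1/4)\rangle$. The function $S$ is continuous, and it is $C^1$ with unit gradient off the circle. So it is short. We extend it to be independent of $x_2$. Any curve from $x'$ to $x$ in its domain then has length at least
\begin{equation}\label{e:S}
\sqrt{(S(x)-S(x'))^2+(x_2-x_2')^2}.
\end{equation}
Note that $S$ vanishes on the surface $\Pi$ parametrized by
$$
P(y,\theta)=T(\theta,0)+y\e_2,\qquad|\theta|<1/4 ,
$$
and that $P(y,0)=y\e_2$.

\smallskip
\noindent\emph{Step 3: the lens.}
Write $r=1+y$, and set
$$
\omega_0(y)=\frac{(2r,\,r^2-1,\,0)}{1+r^2},\qquad p(y)=y\e_2-r\,\omega_0(y),\qquad k_0=(-4,-2,0).
$$
The curve $p$ lies on the unit circle of $\{x_3=0\}$ centered at $(-1,-1,0)$, and $p'=-2\omega_0/(1+r^2)$. Also $p(0)=(-1,0,0)$ and $k_0=p(1)-3\omega_0(1)$. Define $F_0$ by
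$$
F_0'(y)=\frac{r^2-1}{r^2+1},\qquad F_0(1)=5 .
$$
Since $F_0'(0)=0$ and $F_0''(0)=1$, we can fix $\rho\in\,]0,1/3[$ such that
\begin{equation}\label{e:rho}
F_0(y)+m(y)\ge F_0(0)\qquad\text{for }|y|\le\rho .
\end{equation}
Let $R(y,\theta)=|P(y,\theta)-k_0|$. Take a smooth $\zeta:\R\to[0,1]$ which equals $0$ for $y\le1/3$ and $1$ for $y\ge2/3$. Near $[0,1]\times\{0\}$ define
$$
F(y,\theta)=F_0(y)+(1-\zeta(y))\,G(y,\theta)+\zeta(y)\big(R(y,\theta)-R(y,0)\big).
$$
We shall build a surface which makes $F$ the distance from $k_0$ on $\Pi$ near the origin. Set
$$
\omega=F_y\e_2+\frac{F_\theta}{1+\theta}\,\nu+\Big(1-F_y^2-\frac{F_\theta^2}{(1+\theta)^2}\Big)^{1/2}\tau,\qquad\Phi(y,\theta,t)=P+t\omega .
$$
Then $|\omega|=1$, $\omega(y,0)=\omega_0(y)$, and
\begin{equation}\label{e:cal}
\langle\omega,d\Phi\rangle=d(F+t).
\end{equation}
Since $R(1,0)=5$ and $R_y(1,0)=3/5=F_0'(1)$, the functions $F$ and $R$ agree to first order along $\{y=1\}$. So $\omega=(P-k_0)/R$ there, that is,
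\begin{equation}\label{e:cone}
\Phi(1,\theta,t)=k_0+(F(1,\theta)+t)\,\omega(1,\theta).
\end{equation}

At $\theta=0$ we have $F_\theta=F_{y\theta}=0$ and $R_{\theta\theta}=5/R$. Consequently, at $\theta=0$,
\begin{gather*}
\Phi_t=\omega_0,\qquad\Phi_y=F_0'\,\omega_0+(t+1+y)\,\omega_0',\qquad\Phi_\theta=(1+t\kappa)\,\e_3,\\
\text{where}\quad\kappa(y)=\frac{5\zeta(y)}{R(y,0)}-\frac{2r}{1+r^2}\le\frac54-\frac45<\frac12\qquad(0\le y\le1).
\end{gather*}
Thus, for $\theta=0$, $0\le y\le1$ and $-2\le t\le0$, the Jacobian of $\Phi$ is $t+1+y$ times a nonzero factor. Near the arc $\{(y,0,-1-y)\ |\ 0\le y\le1\}$, its zero set is a smooth graph $t=t_*(y,\theta)$. On this arc the kernel of $d\Phi$ is spanned by $\partial_y-F_0'\partial_t$, which is transversal to the graph because $F_0'<1$. So $\Phi$ has a fold: near each point of the arc it has the form $(\xi_1,\xi_2,\xi_3)\mapsto(\xi_1,\xi_2,\xi_3^2)$ in suitable $C^\infty$ coordinates \cite[Chapter III, \S4]{GG}.

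Let $\Lambda=\Phi(\{t=t_*\})$. Near $p([0,1])$ this is a smooth surface, whose tangent plane at $p(y)$ is spanned by $\omega_0(y)$ and $\e_3$. Hence it is a graph $x_2=g_2(x_1,x_3)$. By the normal form, $\Phi$ maps each side of $\{t=t_*\}$ locally homeomorphically onto the same side of $\Lambda$. This side is $\{x_2\ge g_2\}$, since it contains the tangent lines to $p$ near their points of tangency. Finally, $\omega=\Phi_t$ defines a smooth unit vector field tangent to $\Lambda$.

\smallskip
\noindent\emph{Step 4: curves near a reference curve.}
Let $\gamma_0$ be the $C^1$ curve made of the following four pieces: the segment through $k_0$ from the plane $\{x_1=-5\}$ to $p(1)$; the arc of $p$ from $p(1)$ to $p(0)$; the segment from $p(0)$ to $q(0)=(1,0,0)$; and the arc $q([0,1])$. It is a graph over $-5\le x_1\le b_*:=1+\sin1$, and it crosses $\Pi$ orthogonally at the origin. Set $\bar x=q(1/2)$, so that $S(\bar x)=3/2$.

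Write the cylinder $q(\R)+\R\e_2$ as $x_3=g_3(x_1)$ near $q([0,1])$. Extend $g_2$ and $g_3$ to global smooth functions, interpolating with a large negative constant away from the two arcs. We may thus assume that, along $\gamma_0$, $x_2>g_2$ off the first arc and $x_3>g_3$ off the second. Set
$$
M=\{x_2\ge g_2(x_1,x_3),\ x_3\ge g_3(x_1)\}.
$$

\smallskip
\noindent\textbf{Claim 1.} \emph{On a relative neighborhood of $\gamma_0\cap\{x_1\le0\}$ in $M$ there is a short function $u$ such that $u(k_0)=0$ and $u\circ P=F$ near $(0,0)$.}

\smallskip
The part of $\gamma_0$ between $p(1)$ and the origin is the injective image under $\Phi$ of the compact set
$$
\{(y,0,-1-y)\ |\ 0\le y\le1\}\cup\{(0,0,t)\ |\ -1\le t\le0\}.
$$
At each point of this set, $\Phi$ is a local homeomorphism from $\{t\ge t_*\}$ to $M$. So $(y,\theta,t)$, with $t\ge t_*$, are continuous coordinates on a relative neighborhood of that part of $\gamma_0$. By \eqref{e:cal}, the function $F+t$ has gradient $\omega$ off $\Lambda$, and so it is short. By \eqref{e:cone}, it equals $|x-k_0|$ on $\{y=1\}$. Define $u=F+t$ where $y\le1$ and $u=|x-k_0|$ where $y\ge1$; this function is short as well. The points of $\gamma_0$ just before $p(1)$ lie on forward tangent rays issuing from points $p(y)$ with $y>1$. Hence $u=|x-k_0|$ near them. After shrinking the neighborhood, we extend $u$ by this formula along the first segment. This proves Claim 1.

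\smallskip
\noindent\textbf{Claim 2.} \emph{For $(y,\theta)$ near $(0,0)$ and $x\in M$ near $\bar x$, there is a curve in $M$ from $k_0$ to $x$ of length}
$$
F(y,\theta)+\sqrt{S(x)^2+(x_2-y)^2},
$$
\emph{whose final velocity has slope $(x_2-y)/S(x)$ over the plane $\{x_2=0\}$. As $(y,\theta,x)\to(0,0,\bar x)$, it tends uniformly to the part of $\gamma_0$ between $k_0$ and $\bar x$.}

\smallskip
Starting from $P(y,\theta)$, move in the direction $-\omega$ until $t=t_*$. Then follow the field $-\omega$ on $\Lambda$ up to the curve $\{y=1\}$. This curve is reached, because the integral curve $p$ crosses it transversally. Then continue straight to $k_0$, as \eqref{e:cone} allows. By \eqref{e:cal} and \eqref{e:cone}, the total length is $F(y,\theta)$. The two segments lie in $M$: near their points of tangency this follows from the normal form of the fold, and elsewhere they are close to interior points of $M$. Reversing this path gives the first part of the curve.

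The projection of $x$ on $\{x_2=0\}$ is $T(\vartheta,S(x))$, with $\vartheta$ near $1/2$ and $S(x)\ge1+\vartheta$. The planar path that goes straight from $T(\theta,0)$ to $q(\theta)$, along the circle to $q(\vartheta)$, and straight to $T(\vartheta,S(x))$ has length $S(x)$. Lift it by letting the second coordinate vary affinely in arc length from $y$ to $x_2$. This gives the second part, and Claim 2 follows.

\smallskip
\noindent\emph{Step 5: the obstacle.}
Identify $\R^3$ with $\R^3\times\{0\}\subset\R^n$ and write $x''=(x_4,\dots,x_n)$. Let $\varepsilon>0$ be small. We use the global coordinates
$$
\xi_1=x_1,\qquad\xi_j=x_j-g_j-\eta_j(x_1)\quad(j=2,3),\qquad\xi_j=x_j+\varepsilon/2\quad(j\ge4).
$$
Here $\eta_2\ge0$ is smooth, vanishes near the $x_1$-range of the first arc, and is such that $0<\xi_2<\varepsilon$ on the rest of $\gamma_0$. It is obtained by mollifying the positive part of $x_2-g_2-\varepsilon/2$ along $\gamma_0$. The function $\eta_3$ is chosen in the same way for the second arc. The set
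$$
D=\{\xi\in[-5,b_*]\times[0,\varepsilon]^{n-1}\}
$$
is contained in $M\times\R^{n-3}$ and lies within distance $O(\varepsilon)$ of $\gamma_0$. In the coordinates $\xi$, let $\Ob$ be the box with a blind hole
$$
\big([-6,b_*+1]\times[-1,1]^{n-1}\big)\setminus\big(\,]-5,b_*+1]\times\,]0,\varepsilon[^{\,n-1}\big),
$$
with its edges and corners smoothly rounded. In $\{\xi_1\le b_*\}$ the rounding only makes the hole smaller. Between $k_0$ and $\bar x$, the curve $\gamma_0$ meets no edge, so we can leave a neighborhood of this part of $\gamma_0$ unchanged. In such a neighborhood $X$ coincides with $M\times\R^{n-3}$. The obstacle $\Ob$ is diffeomorphic to a closed ball and satisfies (O).

Define
\begin{equation}\label{e:v}
\mathcal V(s,\eta)=\min_{|y|\le\rho}\Big\{F_0(y)+m(y)+\sqrt{s^2+(\eta-y)^2}\Big\}.
\end{equation}
We claim that, once $\varepsilon$ is fixed small enough,
\begin{equation}\label{e:formula}
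d(x)^2=\mathcal V(S(x),x_2)^2+|x''|^2\qquad\text{for }x\in X\text{ near }\bar x .
\end{equation}

Consider a curve in $D$ from $k_0$ to a point $x$ with $x_1\ge1$. Its projection to $\R^3$ lies in the domain of $S$. This projection meets $\Pi$ for the first time at a point $P(y,\theta)$ with $|y|+|\theta|=O(\varepsilon)$, and until then it stays in the domain of $u$. By Claim 1 and \eqref{e:S}, its length is at least
$$
F_0(y)+G(y,\theta)+\sqrt{S(x)^2+(x_2-y)^2}\ \ge\ \mathcal V(S(x),x_2).
$$
A curve in $X$ starting at $k_0$ can leave $D$ only through $\{x_1=b_*\}$, where $S>7/4$ because $S(q(1))=2$. By \eqref{e:rho}, such a curve is longer than $F_0(0)+7/4$, whereas $\mathcal V(3/2,0)=F_0(0)+3/2$. Together with Minkowski's inequality, this proves the inequality $\ge$ in \eqref{e:formula}.

By \eqref{e:rho}, the only minimum point in \eqref{e:v} for $(s,\eta)=(3/2,0)$ is $y=0$. So, as $x\to\bar x$, all minimum points $y$ for $(s,\eta)=(S(x),x_2)$ tend to $0$, and so do all $\theta\in c^{-1}(y)$. Take the corresponding curve of Claim 2, and let the last $n-3$ coordinates vary linearly in arc length from $0$ to $x''$. For $x$ near $\bar x$ this curve lies in $X$. This proves \eqref{e:formula}, and shows that each of these curves is a length minimizer.

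\smallskip
\noindent\emph{Step 6: conclusion.}
Let $U$ be a ball centered at $\bar x$, so small that the conclusions of Step 5 hold in $U\cap X$ and all minimum points satisfy $|y|<\rho$. We show that every open segment $I\subset U\cap X$ parallel to $\e_2$ meets $\Sigma(d)$.

Suppose that it does not. On $I$ the value $s=S(x)$ is constant, and we use $\eta=x_2$ as a parameter. Different minimum points in \eqref{e:v} give length minimizers with different final velocities. So, by \eqref{e:reach}, the minimum point $y(\eta)$ is unique, and therefore continuous in $\eta$. At $y=y(\eta)$ the concave function $m$ is touched from below by a smooth function. Hence $m$ is differentiable there, and
$$
F_0'(y)+m'(y)=\frac{\eta-y}{\sqrt{s^2+(\eta-y)^2}}.
$$
This equation determines $\eta$ from $y$, so $y(\cdot)$ is injective. Its range is then a nondegenerate interval on which $m$ is differentiable, contrary to \eqref{e:corners}.

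Inside $U$, both $X$ and $\partial\Ob$ are unions of such segments, which gives $(i)$. Moreover, each segment contains infinitely many singular points. The $\mathcal H^{n-1}$ measure of a Borel set is at least the integral, over $\e_2^\perp$, of the number of its points on the lines parallel to $\e_2$ \cite[2.10.11]{Fe}. This gives $(ii)$. \qed

\subsection{Proof of Theorem \ref{t:gen} (i)}

Let $h\in\mathcal R$. By \eqref{e:reach}, only injectivity has to be proved. Suppose that $\gamma_1,\gamma_2\in\Gamma^*[x]$ have the same final velocity, and let $\lambda_1,\lambda_2$ be their multipliers. Their parameters $w,w'$ form a zero of one of the maps (H2). By \eqref{e:range}, for every $\psi$ there are variations of $w$ and $w'$ along which
$$
\delta C_N=0,\qquad\delta C_{N'}=0,\qquad\delta E_N=\delta E_{N'},\qquad\delta L(w)=\delta L(w').
$$
Apply Lemma \ref{l:var} to both curves and subtract. The endpoint terms cancel. Since $\pi:\partial\Ob_h\to\partial\Ob_0$ is a diffeomorphism, we find that
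$$
\int_0^{d(x)}\lambda_1\,\Psi(\gamma_1)\,dt=\int_0^{d(x)}\lambda_2\,\Psi(\gamma_2)\,dt
$$
for every smooth, and hence every continuous, function $\Psi$ on $\partial\Ob_h$. Take for $\Psi$ the components of $(\alpha\circ d)\nabla\phi$, with $\alpha\in C(\R)$ arbitrary. Since $d(\gamma_i(t))=t$, we obtain
$$
\lambda_1\nabla\phi(\gamma_1)=\lambda_2\nabla\phi(\gamma_2)=:Q(t)\qquad\text{for a.e. }t .
$$
So $(\gamma_1,\dot\gamma_1)$ and $(\gamma_2,\dot\gamma_2)$ both solve $\dot z=\G(z)-(0,Q(t))$, with the same value at $t=d(x)$. By Gronwall's lemma, $\gamma_1=\gamma_2$. \qed

\subsection{Proof of Theorem \ref{t:gen} (ii)}

Fix $h\in\mathcal R$, and consider minimizers ending in $\Omega=\R^n\setminus(\Ob\cup\{k_0\})$. Call such a minimizer \emph{clean} if $s_i>0$ and $f_2(z(t))>0$ on $[t_i^-,t_i^+]$ for every $i$. Call a clean minimizer \emph{conjugate} if the square matrix $\partial_w(C_N,E_N)$ is singular at its parameter.

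\smallskip
\noindent\emph{Step 1: the endpoints of the minimizers that are not clean form a countably $(n-1)$-rectifiable set.}
If $\gamma$ is not clean, one of the following holds for some $i$:
\begin{itemize}
\item $s_i=0$;
\item $f_2(z_i^-)=0$;
\item $s_i>0$ and $f_2(z_i^+)=0$;
\item $f_2(z_i^\sigma)=0$ for some $\sigma\in\,]0,s_i[$.
\end{itemize}
In the last case, $f_2\ge0$ along the arc by \eqref{e:ode}. So its derivative $f_3-f_2\,\Y f_2$ vanishes at $z_i^\sigma$, and $f_3(z_i^\sigma)=0$. In each case we have a zero of one of the maps $H$ in (H4). By Lemma \ref{l:onto}, the ranges of $\partial_hH$ and $\partial_wH$ together span the target; in the first case we also use the derivative with respect to $s_i$. By \eqref{e:range}, $\partial_wH$ is onto. Here $\sigma$ is counted among the variables $w$ in the last case.

For each map in (H4), the number of variables exceeds the number of equations by $n-1$. So its zeros at which $\partial_wH$ is onto form an $(n-1)$-dimensional manifold. The endpoints in question lie in the images of these countably many manifolds under the smooth maps $E_N$.

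\smallskip
\noindent\emph{Step 2: the variations of a clean minimizer form a Lagrangian space.}
Let $w$ be the parameter of a clean minimizer. By Lemma \ref{l:onto} and \eqref{e:range} for (H3), $\partial_wC_N$ is onto. For $0\le i\le N$, let $V_i$ be the space of variations of $z_{i+1}^-$ produced by those variations of $w$ that annihilate the first $2i$ components of $\partial_wC_N$. Equip $T\R^n$ with the symplectic form $d\langle A(x)v,dx\rangle$. We claim that $V_i$ is isotropic, has dimension $n$, is tangent to the unit bundle, and contains $\G$.

The space $V_0$ is the image under the geodesic flow of the span of $\G$ and the tangent space to the unit sphere at $k_0$. So the claim holds for $i=0$. Assume it for $V_{i-1}$. Since $\partial_wC_N$ is onto, $df_0$ and $df_1$ are independent on $V_{i-1}$. Their common kernel $V'\subset V_{i-1}$ has dimension $n-2$ and is tangent to $T\partial\Ob$. By construction,
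$$
V_i=de^{\ell_i\G}\Big(de^{s_i\B}\big(V'+\R\B\big)+\R\G\Big).
$$
The fields $\G$ and $\B$ are the Hamiltonian fields of $|v|_A^2/2$ on $T\R^n$ and on its symplectic submanifold $T\partial\Ob$. Hence $V_i$ is isotropic, is tangent to the unit bundle, and contains $\G$.

It remains to see that both sums are direct. The outer one is direct because $\G f_1=f_2\ne0$ at $z_i^+$, so that $\G$ is not tangent to $T\partial\Ob$. If the inner one were not, then $\G-\B=f_2\Y$ would belong to $V_{i-1}$, with $f_2(z_i^-)\ne0$. The contraction of the symplectic form with $\Y$ is a nonzero multiple of $df_0$. By isotropy, $df_0$ would vanish on $V_{i-1}$, which is not the case. The claim follows.

\smallskip
\noindent\emph{Step 3: the endpoints of the conjugate minimizers form a countably $(n-1)$-rectifiable set.}
The zeros of $C_N$ at which $\partial_wC_N$ is onto form an $n$-dimensional manifold. Since $C_N$ does not depend on $\ell_N$, it is the product of an $(n-1)$-dimensional manifold and the $\ell_N$-axis. Cover it by countably many product charts, and let $\Delta$ be the Jacobian of $E_N$ in such a chart. A clean minimizer is conjugate exactly when $\Delta=0$ at its parameter.

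By Step 2, as a function of $\ell_N$ alone, $\Delta$ is the determinant of $n$ linearly independent Jacobi fields $J_1,\dots,J_n$ along the last geodesic arc, and
$$
\langle D_tJ_j,J_l\rangle_A=\langle J_j,D_tJ_l\rangle_A .
$$
Change the basis so that $J_1,\dots,J_k$, $k\ge1$, span the fields that vanish at the endpoint. There, $D_tJ_1,\dots,D_tJ_k$ are independent, and they are orthogonal to the independent vectors $J_{k+1},\dots,J_n$. Thus $\Delta$ vanishes to order exactly $k$ in $\ell_N$. The parameter therefore belongs to the smooth hypersurface
$$
\{\partial_{\ell_N}^{k-1}\Delta=0,\ \partial_{\ell_N}^k\Delta\ne0\}.
$$
There are countably many such hypersurfaces, and we take their images under $E_N$.

\smallskip
\noindent\emph{Step 4: smoothness at the remaining points.}
Let $x\in\Omega\setminus\Sigma(d)$ lie outside the sets of Steps 1 and 3. By part $(i)$, $\Gamma^*[x]$ consists of one curve $\gamma$, which is clean and not conjugate. Let $w$ be its parameter. By the inverse function theorem, for $x'$ near $x$ the system $C_N=0$, $E_N=x'$ has a unique solution $w(x')$ near $w$, and $w(\cdot)$ is smooth.

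Let $x_j\to x$ and $\gamma_j\in\Gamma^*[x_j]$, so that $z_j=(\gamma_j,\dot\gamma_j)$ converges to $z=(\gamma,\dot\gamma)$. Take $\varepsilon>0$ so small that the intervals $I_i=[t_i^--\varepsilon,t_i^++\varepsilon]$ are disjoint, lie in $]0,d(x)[$, and satisfy $f_2(z)>0$ on $I_i$. For large $j$, the contact set of $\gamma_j$ is contained in $\bigcup I_i$, and $f_2(z_j)$ is bounded below on $\bigcup I_i$ by a positive constant.

The contact set of $\gamma_j$ has no gap inside $I_i$, since $f_1(z_j)$ would increase strictly on the gap and vanish at both its ends. So it meets $I_i$ in an interval, possibly empty. Moreover, if $\chi_j$ is its indicator function, \eqref{e:ode} gives
$$
\int_{t_i^-}^{t_i^+}(1-\chi_j)f_2(z_j)\,dt=f_1(z_j(t_i^+))-f_1(z_j(t_i^-))\longrightarrow0 .
$$
Since $s_i>0$ and $\varepsilon$ is arbitrarily small, $\gamma_j$ has exactly $N$ contact intervals for large $j$, and their endpoints tend to $t_i^\pm$. Hence the parameter of $\gamma_j$ tends to $w$, and it equals $w(x_j)$ for large $j$. As the sequence was arbitrary, $d=L\circ w(\cdot)$ near $x$. So $d$ is smooth near $x$.

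Finally, let $Z$ be the complement in $X$ of the largest open subset of $\Omega$ on which $d$ is $C^\infty$. This set is closed. By Step 4, it is contained in the union of $\partial\Ob$, $\{k_0\}$, $\Sigma(d)$, and the sets of Steps 1 and 3. All of these are countably $(n-1)$-rectifiable. \qed

\subsection{Proof of Theorem \ref{t:top}}

Set $X_0=X\setminus\Sigma(d)$, and recall that $k_0\in X_0$. By assumption, each $x\in X_0$ is reached by a unique minimizer $\gamma_x$. By Lemma \ref{l:known} and the observation following it, the map
$$
X_0\times[0,1]\ni(x,s)\mapsto\gamma_x(s\,d(x))
$$
is continuous and takes its values in $X_0$. It contracts $X_0$ to $k_0$, which proves $(i)$.

Next, we note that
\begin{equation}\label{e:deg}
V\subset\R^n\text{ bounded and open},\quad\partial V\subset X_0\qquad\Longrightarrow\qquad V\subset X_0 .
\end{equation}
Indeed, suppose that $x\in V\setminus X_0$. The contraction deforms the inclusion of $\partial V$ into a constant map within $\R^n\setminus\{x\}$. So the Brouwer degree $\deg(\mathrm{id},V,x)$ vanishes, whereas it equals $1$.

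Applying \eqref{e:deg} to the interior of a component of $\Ob$ gives $(ii)$. The set in $(iii)$ is the complement of $X_0$ in the sphere. Suppose that it is the union of two disjoint, nonempty, relatively closed sets $Y_1$ and $Y_2$, with $\infty\in Y_2$. Let $V$ be the set of points that are strictly closer to $Y_1$ than to $Y_2$ in the spherical metric. Then $V$ is open, contains $Y_1$, and its closure does not meet $Y_2$. So $V$ is bounded and $\partial V\subset X_0$, which contradicts \eqref{e:deg}. \qed

\appendix

\section{Proof of Proposition \ref{p:plane}}

A flat surface with smooth boundary has nonpositive curvature in the sense of Alexandrov \cite{ABB2}. By the Cartan--Hadamard theorem \cite[II.4.1]{BH}, the universal cover of $X$ is a CAT(0) space. So the distance $\tilde d$ from a lift of $k_0$ is convex along its geodesics.

Let $B$ be a closed disc in $\R^2\setminus(\Ob\cup\{k_0\})$. Bounded sets of the cover are relatively compact, and so they meet finitely many lifts of $B$. Hence, on $B$, the function $d$ is the minimum of finitely many continuous convex functions $d_i$, namely the restrictions of $\tilde d$ to these lifts. The closed sets $\{d=d_i\}$ cover $B$, so one of them contains an open disc. On this disc $d$ is both convex and semiconcave, and therefore differentiable. Thus every such $B$ contains an open disc that does not meet $\Sigma(d)$. \qed

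\end{document}
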